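# Stable Sparse Interpolation with Multivariate Chebyshev Polynomials: the Cost of the Weyl Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $r$ generalized Chebyshev polynomials of a root system of rank $n$ is a sum of up to $r|\mathcal W|$ Laurent monomials, where the Weyl group $\mathcal W$ has at least $n!$ elements. We determine how much of the factor $|\mathcal W|$ can be saved when the sum must be recovered from inexact values in the region of orthogonality. The answer depends on the kind. Up to logarithmic factors, the optimal number of evaluations is $r\,2^{\Theta(n)}$ for the second kind. For the first kind and $r\ge n$ it is $r\,\min(n,\log r)^{(1+o(1))n}$. The upper bounds are attained by a randomized algorithm whose running time is polylogarithmic in the degree. The lower bounds hold for all adaptive randomized algorithms.

## 1 Introduction

In *sparse interpolation* we are given a black box for a function that is a short linear combination of elements of a fixed basis, and we look for its terms. If the values come from a measurement or a numerical computation, the function is only close to such a combination. One then wants an answer whose error is comparable to that distance, and we call this *stable* sparse interpolation. This article determines how many evaluations it takes when the basis consists of the generalized Chebyshev polynomials of a root system [HW88]. Those of the first kind are orbit sums for the Weyl group $\mathcal W$. Those of the second kind are the irreducible characters of a compact Lie group.

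With exact values, variants of Prony's method handle monomials [BT88] and univariate Chebyshev polynomials [LS95]. Hubert and Singer [HS20] extended them to every root system and both kinds. In rank $n$ they recover $r$ terms from $O((|\mathcal W|r)^2\log^{2n-2}r)$ evaluations. Symmetry divides the size of their matrices by $|\mathcal W|$, and they close by raising the question of a similar gain in the number of evaluations. For Schur polynomials there are also exact algorithms that are polynomial in the rank and the degree [BF97, MQ15]. All these methods evaluate far outside the region where the polynomials are orthogonal. Numerical methods were developed for one variable [GLL04, PT14, GGRRW19].

Two general techniques apply to inexact values. One can forget the symmetry and use a sparse Fourier transform [Iwe13, NSW19, CL26] with sparsity $r|\mathcal W|$, which costs at least that many evaluations. Alternatively, compressed sensing in an orthonormal system $\{\varphi_\alpha\}$ uses about $r\sup_\alpha\|\varphi_\alpha\|_\infty^2$ evaluations [FR13, Chapter 12], but its decoders run through the whole basis. The sublinear algorithms of [CIK18, CIV19] avoid this enumeration for tensor product bases, and ours are not of that form.

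Our main result is Theorem 3.2. Put $\ell=\min(n,\log_2 r)$, and omit factors polynomial in $\log r$, in the logarithm of the degree and in the number of digits requested. With absolute constants $c,C>0$, the bounds are as follows.

| | evaluations needed | evaluations used |
|---|---|---|
| first kind, $r\ge n$ | $r\,(c\,\ell/\log \ell)^n$ | $r\,(C\ell)^n$ |
| first kind, $r\ge16^n$ | $r\,c^n\,\lvert\mathcal W\rvert$ | $r\,C^n\,\lvert\mathcal W\rvert$ |
| second kind | $c\,r\,(\pi/2)^n/n^2$ | $r\,C^n$ |

For the second kind the factor $|\mathcal W|$ thus drops to $|\mathcal W|^{o(1)}$, although it stays exponential in the rank. This gives a sparse Fourier transform for class functions on the classical compact groups, in time $2^{O(n)}$ times a polynomial in $r$ and the logarithm of the degree. For the first kind the gain shrinks as $r$ grows, and essentially none is left at $r=16^n$. We also show, for the second kind, that an algorithm with polynomially many evaluations must amplify errors by $|\mathcal W|^{1/2-o(1)}$ (Theorem 3.3).

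All these bounds reflect how small a set can carry most of the $L^2$ norm of a sparse sum. For the second kind, Hadamard's inequality limits this concentration, and would already give a good sample count in compressed sensing. The new points there are the fast algorithm and the lower bound. For the first kind $\|\varphi_\alpha\|_\infty^2$ can equal $|\mathcal W|$, so the sup norm gives no gain. We replace it by a tail estimate (Theorem 2.2), which is the source of the term $(\log r)^n$, and we construct sums showing that this term is needed (Theorem 2.7).

The algorithm finds a weight one coordinate at a time, as in [KM93, Man95]. It borrows pairwise independent sampling from the analysis of the Goldreich–Levin algorithm [GL89], the allocation of trials across scales from [Lev87], and bit testing and residual iteration from [GGIMS02]. Its particular feature is to test against determinants and permanents in the coordinates already found. An orbit then has to be followed only once.

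Section 2 contains the concentration estimates. In Section 3 we state the main results, reduce the upper bounds to the estimation of large coefficients, and prove the lower bounds. Section 4 carries out that estimation. Section 5 lists what remains open.

## 2 Chebyshev polynomials on their region of orthogonality

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are in base $2$.

### 2.1 Root systems and orthonormal bases

Our subject is growth with the rank, so we fix an irreducible root system of rank $n\ge9$. Its type is $A_n$, $B_n$, $C_n$ or $D_n$. Let $\omega_1,\dots,\omega_n$ be the fundamental weights and $\delta$ their sum. A dominant weight $\alpha=\sum\alpha_i\omega_i$ has *degree* $|\alpha|=\sum\alpha_i$. Each weight $\beta$ defines a character $x^\beta$ of the torus $\mathbb T=(S^1)^n$. Integrals, volumes and norms refer to the Haar probability measure, and $\|\cdot\|$ is the $L^2$ norm. We often use that a surjective morphism of tori preserves this measure.

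For a dominant weight $\alpha$ put
$$\varphi_\alpha=|\mathcal W\alpha|^{-1/2}\sum_{\beta\in\mathcal W\alpha}x^\beta\qquad\text{or}\qquad \varphi_\alpha=|\mathcal W|^{-1/2}\sum_{w\in\mathcal W}\det(w)\,x^{w(\alpha+\delta)}$$
for the first and second kind respectively. Set $\chi=1$ or $\chi=\det$ accordingly. The $\varphi_\alpha$ form an orthonormal basis of the *$\chi$-invariant* functions, those with $w\cdot f=\chi(w)f$.

Let $\vartheta:\mathbb T\to\mathbb C^n$ have as components the orbit sums of the $\omega_i$. Its image is the region of orthogonality. To a function $F$ on this region we attach $f=F\circ\vartheta$ for the first kind and $f=\varphi_0\cdot(F\circ\vartheta)$ for the second. This is an isometry for the usual orthogonality measures. It sends the Chebyshev polynomials $T_\alpha$ and $U_\alpha$ of [HS20] to multiples of $\varphi_\alpha$. Evaluating $F$ amounts to evaluating $f$, with the convention that $F$ vanishes on the null set where $\varphi_0=0$. From now on we work with $f$, and call it *$r$-sparse* if it is a combination of at most $r$ of the $\varphi_\alpha$.

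We use the coordinates of [Bou68, Planches I–IV]. In type $A_n$ let $d=n+1$. The group $\mathcal W$ permutes weights $\varepsilon_1,\dots,\varepsilon_d$ whose sum is zero. In the other types let $d=n$. The group then acts on weights $\varepsilon_1,\dots,\varepsilon_n$ by signed permutations. In every type, $\varepsilon_1,\dots,\varepsilon_n$ are linearly independent and are permuted by a subgroup $\mathfrak S_n\subset\mathcal W$ of index at most $2^n$.

A weight can be written $\beta=\frac12\sum_{j\le n}\tilde\beta_j\varepsilon_j$ with $\tilde\beta\in\mathbb Z^n$. The substitution $x^\beta=y^{\tilde\beta}$ is a surjective morphism of tori. If $\beta$ is dominant, the entries of $\tilde\beta$ are nonincreasing and have absolute value at most $2|\beta|$. They are strictly decreasing if $\beta=\alpha+\delta$ with $\alpha$ dominant.

Splitting $\mathcal W$ into cosets of $\mathfrak S_n$ writes $\varphi_\alpha$ as a combination of at most $2^n$ permanents or determinants of size $n$. By Ryser's formula it can be evaluated in $C^n\log(2+|\alpha|)$ operations.

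### 2.2 The size of the basis functions

**Lemma 2.1.** *We have $|\varphi_\alpha|^2\le|\mathcal W|$ for both kinds, and $|\varphi_\alpha|^2\le(2e)^n$ for the second kind.*

*Proof.* The first bound is the triangle inequality. For the second, let $m=[\mathcal W:\mathfrak S_n]$. By Hadamard's inequality each of the $m$ determinants has modulus at most $n^{n/2}$. Hence $|\varphi_\alpha|^2\le m^2n^n/(m\,n!)\le(2e)^n$. ∎

For the first kind, the bound $|\mathcal W|$ is attained at $x=1$ when the orbit is free. The next theorem shows that such values account for very little of the norm.

**Theorem 2.2.** *For the first kind, every dominant weight $\alpha$, every integer $q\ge1$ and every measurable $E\subset\mathbb T$ satisfy*
$$\int_E|\varphi_\alpha|^2\le(30q)^d\operatorname{vol}(E)+2d\,e^{-q}.$$

*Proof.* The function $|\varphi_\alpha|$ has the same distribution as $|\psi|$ on $(S^1)^d$, where
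$$\psi=|O|^{-1/2}\sum_{\beta\in O}y^\beta$$
and $O\subset\mathbb Z^d$ is an orbit of a group of signed permutations containing $\mathfrak S_d$. In types $B$, $C$, $D$ this follows from the substitution above. In type $A$ the polynomial $\psi$ is homogeneous, and $\varphi_\alpha$ is its restriction to $y_1\cdots y_d=1$.

Let $X$ be the set of all entries of elements of $O$, so that $|X|\le2d$. Consider the matrix $V=(y_j^a)_{j\le d,\,a\in X}$, and let $\lambda(y)$ be the largest eigenvalue of $VV^*$. We first bound $\psi$ in terms of $\lambda$, and then bound the moments of $\lambda$ for the probability measure $|\psi|^2dy$.

The first step is the bound on permanents of [Gur05, AH14]. Let $O'\subset O$ be an $\mathfrak S_d$-orbit in which the entry $a$ has multiplicity $m_a$. Then $\sum_{\beta\in O'}y^\beta$ is the coefficient of $z^m$ in $\prod_j(Vz)_j$. Where $|z_a|^2=m_a/d$ for all $a$, the vector $z$ has norm $1$. The inequality of arithmetic and geometric means then gives $\prod_j|(Vz)_j|^2\le(\lambda/d)^d$. By Cauchy's estimate,
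$$\Big|\sum_{\beta\in O'}y^\beta\Big|^2\le\Big(\frac\lambda d\Big)^d\frac{d^d}{\prod m_a^{m_a}}\le\Big(\frac\lambda d\Big)^d\frac{d^d}{d!}\,|O'|\le\Big(\frac{e\lambda}d\Big)^d|O'|.$$
The set $O$ is a union of at most $2^d$ such orbits, so Cauchy–Schwarz yields
$$|\psi|^2\le(2e\lambda/d)^d.\tag{2.1}$$

For the second step, let $\mathbf e_j$ be the unit vectors of $\mathbb Z^d$ and put $j_{q+1}=j_1$. We have
$$\operatorname{tr}(VV^*)^q=\sum_{j_1,\dots,j_q}\ \sum_{a_1,\dots,a_q\in X}y^\gamma,\qquad\gamma=\sum_{i=1}^qa_i(\mathbf e_{j_i}-\mathbf e_{j_{i+1}}).$$
The integral $\int y^\gamma|\psi|^2$ is the proportion of $\beta\in O$ with $\beta+\gamma\in O$. Fix $\beta$ and a sequence $(j_i)$ taking $k$ distinct values. We count the sequences $(a_i)$ with $\beta+\gamma\in O$.

The vectors $\beta$ and $\beta+\gamma$ agree outside $k$ positions. On these positions one is therefore a signed permutation of the other, which leaves at most $2^kk!$ possibilities for $\gamma$. The $q$ edges $\{j_i,j_{i+1}\}$ form a connected multigraph on $k$ vertices. The vectors $\mathbf e_{j_i}-\mathbf e_{j_{i+1}}$ along a spanning tree are linearly independent. So once $\gamma$ is fixed, the $k-1$ numbers $a_i$ on the tree are determined by the others. The count is thus at most $2^kk!\,(2d)^{q-k+1}$.

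At most $S(q,k)\,d^k$ sequences $(j_i)$ take $k$ distinct values, where $S(q,k)$ is the number of partitions of a $q$-set into $k$ blocks. The sum $\sum_kS(q,k)\,k!$ counts the maps from $\{1,\dots,q\}$ onto its initial segments, so it is at most $q^q$. Therefore
$$\int\lambda^q|\psi|^2\le(2d)^{q+1}q^q.$$
By Markov's inequality, the set where $\lambda>2edq$ has mass at most $2de^{-q}$ for $|\psi|^2dy$. Outside this set, (2.1) gives $|\psi|^2\le(4e^2q)^d\le(30q)^d$. ∎

### 2.3 Concentrated sums of the first kind

**Definition 2.3.** A function $f$ with $\|f\|=1$ is *$(\eta,v)$-concentrated* if $\|f\mathbf 1_{\mathbb T\setminus E}\|\le\eta$ for some set $E$ of volume at most $v$.

Taking $E=\{|f|>\eta^2/\|f\|_1\}$ shows that
$$\text{every $f$ of norm $1$ is }(\eta,\ \|f\|_1^2/\eta^2)\text{-concentrated.}\tag{2.2}$$
We shall use a shifted Fejér kernel. For $t\ge1$ and $m=\lceil t/2\rceil$, the polynomial $u(1+u+\dots+u^{m-1})^2$ has $L^1$ norm $m$ and squared $L^2$ norm $(2m^3+m)/3$. Normalizing it gives a polynomial $g_t$ with exponents in $\{1,\dots,t\}$ such that
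$$\|g_t\|=1,\qquad\|g_t\|_1^2\le3/t.\tag{2.3}$$

Put $u_j=x^{\varepsilon_j}$. The variables $u_1,\dots,u_n$ are independent and uniform on $S^1$. The function $\mathcal E=\sum_{j\le d}|1-u_j|^2$ is $\mathcal W$-invariant.

**Lemma 2.4.** *Let $f_0(u_1,\dots,u_n)$ be a combination of $r$ orbit sums for $\mathfrak S_n$, of norm $1$, with all exponents in $\{1,\dots,t\}$. Then*
$$f=[\mathcal W:\mathfrak S_n]^{-1/2}\sum_{w\in\mathcal W/\mathfrak S_n}w\cdot f_0$$
*is $r$-sparse of degree at most $2nt$. It satisfies $\|f\|=1$, $\ \|f\|_1^2\le2^n\|f_0\|_1^2$ and $\int\mathcal E|f|^2=\int\mathcal E|f_0|^2$.*

*Proof.* Only the two equalities need an argument. Let $\beta,\beta'$ be exponents of $f_0$ and let $w\notin\mathfrak S_n$. In types $B$, $C$, $D$ the element $w$ changes a sign, so some $\varepsilon$-coordinate of $\beta-w\beta'$ is at least $2$. In type $A$, write $\beta$ and $\beta'$ with $n+1$ coordinates, the last being $0$. Then $w$ moves this zero to a position $j\le n$, and coordinates $j$ and $n+1$ of $\beta-w\beta'$ differ by at least $2$. In every type $\beta-w\beta'\notin\{0,\pm\varepsilon_1,\dots,\pm\varepsilon_d\}$. Hence the cross terms vanish in $\int|f|^2$ and in $\int\mathcal E|f|^2$. ∎

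**Lemma 2.5.** *For $t\ge1$ there is a $\binom{n+t-1}{n}$-sparse function of degree at most $2nt$ that is $(1/20,(C/t)^n)$-concentrated.*

*Proof.* Apply Lemma 2.4 to $f_0=g_t(u_1)\cdots g_t(u_n)$, and use (2.2) and (2.3). ∎

For small $t$ this takes about $n^{t-1}$ terms. The same concentration can be reached with a number of terms that does not depend on $n$.

**Proposition 2.6.** *For $2\le t\le n^{1/4}$ there is a $t^{t-1}$-sparse function of degree at most $2nt$ that is $(1/20,(C/t)^n)$-concentrated.*

*Proof.* Put $s_a=\sqrt{2/(t+1)}\,\sin\frac{\pi a}{t+1}$ for $0\le a\le t+1$. Then
$$\sum_a s_a^2=1,\qquad\sum_a s_as_{a+1}=\cos\frac\pi{t+1}.$$
Let $n'=n-t(t+1)$. Choose integers $m^0_a\ge n's_a^2+t$, for $1\le a\le t$, whose sum is $n$. For $k\in\{1,\dots,t\}^{t-1}$ set $k_0=k_t=0$ and
$$m_a(k)=m_a^0+k_a-k_{a-1}.$$
The vectors $m(k)$ are distinct, their entries sum to $n$, and $m_a(k)\ge n's_a^2$.

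Let $P_m$ be the normalized $\mathfrak S_n$-orbit sum in which the exponent $a$ occurs $m_a$ times. Define
$$f_0=\sum_ks_{k_1}\cdots s_{k_{t-1}}P_{m(k)}.$$
It has norm $1$ and $t^{t-1}$ terms.

Let $U=u_1+\dots+u_n$. All the products $\langle UP_m,P_{m'}\rangle$ are nonnegative. If $m'$ is obtained from $m$ by changing one exponent $a$ into $a+1$, counting monomials gives $\langle UP_m,P_{m'}\rangle=\sqrt{m_a(m_{a+1}+1)}$. Lowering $k_a$ by one has exactly this effect on $m(k)$, and the product is then at least $n's_as_{a+1}$. Summing over $k$ and $a$ gives
$$\langle Uf_0,f_0\rangle\ge n'\cos^2\frac{\pi}{t+1}.$$
Now $\mathcal E\le2n-2\operatorname{Re}U+4$, where the last term accounts for $j=n+1$ in type $A$. Since $t^4\le n$, the function $f$ of Lemma 2.4 satisfies
$$\int\mathcal E|f|^2\le2t(t+1)+\frac{2\pi^2n}{t^2}+4\le\frac{25n}{t^2}.$$

Let $\eta=1/20$ and $E=\{\mathcal E\le25n/(\eta t)^2\}$. Markov's inequality gives $\|f\mathbf 1_{\mathbb T\setminus E}\|\le\eta$. For $z>0$ we have $\int_{S^1}e^{-z^2|1-u|^2}du\le\int_{\mathbb R}e^{-16z^2\theta^2}d\theta\le1/z$. Hence
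$$\operatorname{vol}(E)\le e^{25n}\int e^{-(\eta t)^2\mathcal E}\le\big(e^{25}/(\eta t)\big)^n.\qquad∎$$

**Theorem 2.7.** *Let $r\ge n$ and $\ell=\min(n,\log r)$. For the first kind there is an $r$-sparse function of degree at most $2n^2r$ that is $(1/20,v)$-concentrated, with*
$$1/v\ge r\,(c\,\ell/\log\ell)^n.$$
*If $r\ge16^n$ one can take $1/v\ge r\,(cn)^n$.*

*Proof.* Suppose $r\ge16^n$, and take $t=\lfloor nr^{1/n}/6\rfloor\ge n$. Then $\binom{n+t-1}n\le(2et/n)^n\le r$, and Lemma 2.5 gives both claims.

Suppose $r<16^n$. The factor $r$ can be absorbed in $c^n$, so it suffices to obtain $v\le(C\log\ell/\ell)^n$.

If $\ell\ge n^{1/4}$, take $t=\lfloor\ell/\log(n+1)\rfloor$. Then $\binom{n+t-1}n\le(n+1)^t\le r$ and $\log(n+1)\le5\log\ell$, so Lemma 2.5 applies. If $\ell<n^{1/4}$, take $t=\lfloor\ell/\log\ell\rfloor$. Then $t^t\le2^\ell\le r$, and Proposition 2.6 applies. If $t\le1$ in either case, the choice $f=1$, $v=1$ is enough. ∎

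### 2.4 Concentrated sums of the second kind

We use the integral conjectured by Macdonald [Mac82] and proved in general by Opdam [Opd89]. Let $d_1,\dots,d_m$ be the degrees of the Weyl group of a reduced root system of rank $m$. Their product is the order of the group. For real $k\ge0$,
$$\int\prod_{\rho>0}|1-x^\rho|^{2k}=\prod_{i=1}^m\frac{\Gamma(kd_i+1)}{\Gamma(k+1)\,\Gamma(kd_i-k+1)},$$
where $\rho$ runs over the positive roots. For $0\le k\le1$, log-convexity gives $\Gamma(z+k)\le z^k\Gamma(z)$, and so
$$\int\prod_{\rho>0}|1-x^\rho|^{2k}\le\prod_{i=1}^m\frac{(kd_i-k+1)^k}{\Gamma(k+1)}.\tag{2.4}$$

**Theorem 2.8.** *For the second kind and every $r\ge1$, there is an $r$-sparse function $f$ of degree at most $r$ with $\|f\|=1$ and*
$$\|f\|_1^2\le\frac{3n(n+1)}r\Big(\frac2\pi\Big)^{n-1}.$$

*Proof.* Write $g_r=\sum_kc_ku^k$ and take $f=\sum_kc_k\varphi_{k\omega_1}$. The stabilizer $\mathcal W'$ of $\omega_1$ has index at most $2n$. It is the Weyl group of the subsystem spanned by the last $n-1$ simple roots, which has the same type. With $\Upsilon=\sum_{w\in\mathcal W'}\det(w)\,x^{w\delta}$ we have
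$$f=|\mathcal W|^{-1/2}\sum_{w\in\mathcal W/\mathcal W'}\det(w)\ w\cdot\big(g_r(x^{\omega_1})\,\Upsilon\big).$$
By Weyl's denominator formula, $|\Upsilon|=\prod|1-x^\rho|$ over the positive roots of the subsystem. The weight $\omega_1$ is not in their span, so $x^{\omega_1}$ and $|\Upsilon|$ are independent. Thus
$$\|f\|_1^2\le2n\,\|g_r\|_1^2\,\|\Upsilon\|_1^2/|\mathcal W'|.$$
The degrees of $\mathcal W'$, in increasing order, satisfy $d_i\ge i+1$. So (2.4) with $k=1/2$ gives
$$\frac{\|\Upsilon\|_1^2}{|\mathcal W'|}\le\prod_{i=1}^{n-1}\frac2\pi\Big(1+\frac1{d_i}\Big)\le\frac{n+1}2\Big(\frac2\pi\Big)^{n-1}.$$
We conclude with (2.3). ∎

**Proposition 2.9.** *Fix $0<\kappa<1/2$. If $n$ is large enough and $\eta\ge|\mathcal W|^{\kappa-1/2}/10$, the function $\varphi_0$ of the second kind is $(\eta,\exp(-n^\kappa))$-concentrated.*

*Proof.* Take $E=\{|\varphi_0|>\eta\}$ and $k=n^{\kappa-1}$. We have $d_i\le2n$ and $|\mathcal W|\ge(n/e)^n$. Also $\Gamma(1+k)\ge2^{-k}$, by log-convexity and $\Gamma'(1)>-\ln2$. Markov's inequality and (2.4) give
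$$\operatorname{vol}(E)\le\Big(\frac{(6n^\kappa)^n}{\eta^2|\mathcal W|}\Big)^k\le\Big(100\,(6e\,n^{-\kappa})^n\Big)^k.$$
For large $n$ this is at most $e^{-kn}=\exp(-n^\kappa)$. ∎

## 3 Stable sparse interpolation

Fix a sparsity $r$, a degree bound $D\ge2$ and a number of binary digits $b\ge1$. The black box evaluates a square integrable $\chi$-invariant function $f$, about which nothing else is assumed. Let $\sigma(f)$ be its distance to the set of $r$-sparse functions of degree at most $D$. This number accounts both for neglected terms and for errors in the values.

**Definition 3.1.** Let $A\ge1$. A randomized algorithm is *$A$-stable* if, for every such $f$, it returns with probability at least $2/3$ the terms of an $r$-sparse $g$ of degree at most $D$ with
$$\|f-g\|\le A\,\sigma(f)+2^{-b}\|f\|.$$

We count complex arithmetic operations, comparisons, square roots, roots of unity and uniform draws from $S^1$ at unit cost.

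**Theorem 3.2.** *Let $\ell=\min(n,\log r)$. For the first kind assume $r\ge n$.*

1. *There is a $2$-stable algorithm that uses at most*
$$r\,(C\ell)^n\,(b\log(rD))^C\quad\text{(first kind)},\qquad r\,C^n\,(b\log(rD))^C\quad\text{(second kind)}$$
*evaluations. Its points are drawn before any value is seen. Its running time is polynomial in the stated bound.*

2. *Let $D\ge(r|\mathcal W|)^C$. Every $2$-stable algorithm, adaptive or not, needs in the worst case at least*
$$r\,(c\,\ell/\log\ell)^n\quad\text{(first kind)},\qquad c\,r\,(\pi/2)^n/n^2\quad\text{(second kind)}$$
*evaluations. For the first kind and $r\ge16^n$ it needs at least $r\,c^n|\mathcal W|$.*

**Theorem 3.3.** *Fix $0<\kappa<1/2$. For the second kind, let $n$ be large enough, $D\ge|\mathcal W|^C$ and $A\le|\mathcal W|^{1/2-\kappa}$. Then every $A$-stable algorithm needs at least $\exp(n^\kappa)/9$ evaluations, even for $r=1$.*

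The lower bounds already hold when $\log D=O(n\log n+\log r)$. Powers of $\log D$ therefore do not affect the comparison with the upper bounds.

A *$\tau$-estimate* of a $\chi$-invariant function $h$ is a family $(c_\alpha)_{|\alpha|\le D}$, given by the list of its nonzero entries, such that
$$|c_\alpha-\langle h,\varphi_\alpha\rangle|\le\tau\|h\|\quad\text{whenever }|\alpha|\le D.$$
We call $h$ *level* if $\sup|h|\le3\inf|h|$. Section 4 proves the following.

**Proposition 3.4.** *Let $0<\tau,p\le1/2$. Put $K=e^n$ for the second kind and $K=n!$ for the first. For the first kind one may take $K=81$ if $h$ is level. A $\tau$-estimate of $h$ can be computed, with failure probability at most $p$, from*
$$4^nK\,\tau^{-2}\,\big(n\log(D/\tau p)\big)^C$$
*evaluations at points drawn independently of $h$. The running time is polynomial in this number.*

### 3.1 Estimating coefficients for the first kind

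To remove the factor $n!$ we discard the large values of $h$. Theorem 2.2 ensures that this hardly changes any coefficient.

**Proposition 3.5.** *For the first kind and any $h$, Proposition 3.4 also holds with the number of evaluations*
$$\big(C\log(n/\tau)\big)^{n+1}\big((\log D)/\tau p\big)^C.$$

*Proof.* Put
$$p'=p/3,\qquad q=\lceil\ln(16d/\tau^2)\rceil,\qquad s=\lceil8(30q)^d/(p'\tau^2)\rceil.$$
Let $M$ be the maximum of $|h|$ at $s$ independent uniform points, and let $E=\{|h|>M\}$. The expectation of $M^2$ is at most $s\|h\|^2$. The expectation of $\operatorname{vol}(E)$ is the probability that one more point gives a strictly larger value, so it is at most $1/(s+1)$. With probability at least $1-2p'$ we thus have
$$M^2\le s\|h\|^2/p',\qquad\operatorname{vol}(E)\le1/(p's).$$
Assume both. Theorem 2.2 gives $\int_E|\varphi_\alpha|^2\le\tau^2/4$ for every $\alpha$. By Cauchy–Schwarz, the coefficients of $h$ and of $h\mathbf 1_{\mathbb T\setminus E}$ differ by at most $\tau\|h\|/2$.

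If $M=0$ we return the zero family. Otherwise $h^*=h\mathbf 1_{\mathbb T\setminus E}+2M$ is invariant and satisfies $M\le|h^*|\le3M$. Each of its values is computed from one value of $h$. Apply Proposition 3.4 to $h^*$ with $K=81$, failure probability $p'$ and $\tau^*=\tau\sqrt{p'/s}/6$. The error is at most $3M\tau^*\le\tau\|h\|/2$. Since $\varphi_0=1$, subtracting $2M$ from $c_0$ yields a $\tau$-estimate of $h$. The cost follows by substituting the values of $s$ and $\tau^*$. ∎

### 3.2 The interpolation algorithm

**Algorithm 3.6. StableInterpolation**

INPUT: $r$, $D$, $b$ and a black box for $f$.

OUTPUT: An $r$-sparse function $g$ of degree at most $D$.

Set $g=0$, $\tau=1/(6\sqrt r)$ and $p=1/(3b)$. Repeat the following $b$ times, with fresh random points.

1. Compute a $\tau$-estimate of $f-g$ with failure probability at most $p$. Use Proposition 3.5 for the first kind with $r\le2^n$, and Proposition 3.4 otherwise.
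2. Add this estimate to the coefficients of $g$, and keep the $r$ entries of largest modulus.

*Proof of Theorem 3.2(1).* With probability at least $2/3$ all the estimates are correct. Assume this, and consider one round, which takes $g$ to $g'$.

Put $f_\alpha=\langle f,\varphi_\alpha\rangle$ and $\xi=\sqrt r\,\tau\|f-g\|$. Before truncation, step 2 approximates every $f_\alpha$ with $|\alpha|\le D$ to within $\xi/\sqrt r$. Let $I$ index the $r$ largest of these $|f_\alpha|$, and let $I'$ index the $r$ entries kept, some of which may be zero. If there are fewer than $r$ weights of degree at most $D$, both sets consist of all of them.

Let $a$ and $a'$ be the Euclidean norms of $(f_\alpha)$ on $I\setminus I'$ and on $I'\setminus I$. These two sets have the same size, so the choice of $I'$ gives $a\le a'+2\xi$. Also $a'\le\sigma=\sigma(f)$. Therefore
$$\|f-g'\|^2\le\xi^2+\sigma^2+a^2-a'^2\le\sigma^2+4\xi\sigma+5\xi^2\le(\sigma+3\xi)^2.$$
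Thus $\|f-g'\|\le\sigma+\frac12\|f-g\|$. After $b$ rounds the error is at most $2\sigma+2^{-b}\|f\|$.

For the second kind, the cost is read off from Proposition 3.4. The same holds for the first kind with $r>2^n$, since then $n!\le\ell^n$. If $n\le r\le2^n$, we have $\log(n/\tau)\le C\ell$ and $1/\tau\le C^n$, and Proposition 3.5 gives the claim. Evaluating $g$ at the sample points stays within the time bound, by Section 2.1. ∎

### 3.3 Lower bounds on the number of evaluations

An algorithm cannot tell a function from zero until it evaluates where the function is nonzero. The usual way to exploit this is to translate a concentrated function at random, but translations destroy the symmetry. We use the power maps $x\mapsto x^p=(x_1^p,\dots,x_n^p)$, which preserve both symmetry and sparsity.

**Proposition 3.7.** *Let $\eta=1/(10A)$. Suppose that some $r$-sparse function $f$ of degree at most $D_0$, with $D_0\ge1$, is $(\eta,v)$-concentrated. If $D\ge(AD_0r|\mathcal W|)^C$, then every $A$-stable algorithm for a sparsity at least $r$ needs at least $1/(9v)$ evaluations.*

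*Proof.* We may assume $v\le1$. Put $Z=r|\mathcal W|$. The moduli of the Fourier coefficients of $f$ sum to at most $\sqrt Z$. Hence $|f|^2\le Z$ and $v\ge1/(2Z)$. Let $t=\eta/\sqrt v$. Concentration implies
$$\operatorname{vol}\{|f|>t\}\le2v,\qquad\int_{|f|<2t}|f|^2\le4t^2v+\eta^2=5\eta^2.$$
The function $h=\min(1,\max(0,|f|/t-1))$ is $\mathcal W$-invariant and has integral at most $2v$. It equals $1$ exactly where $|f|\ge2t$.

In the basis of fundamental weights, the exponents of $f$ have coordinates bounded by $2(D_0+n)$. Writing $x_j=e^{2\pi i\theta_j}$, the function $h$ is therefore Lipschitz for the sup norm on $\theta$, with constant
$$\lambda=4\pi n(D_0+n)\sqrt Z/\eta.$$

Let $m=\lceil Z(1+\lambda)/(\eta v)^2\rceil$, and let $\mathcal P$ consist of the first $m$ primes larger than $m$. These are $O(m\log m)$. For $p\in\mathcal P$ put $f_p(x)=f(x^p)$ and $h_p(x)=h(x^p)$. The function $f_p$ is $r$-sparse, has norm $1$, and has degree at most $p(D_0+n)\le D$.

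Take distinct $p,p'\in\mathcal P$. In $\int h_ph_{p'}$, replace $x$ by $x\zeta$ and average over the points $\zeta\in\mathbb T$ with $\zeta^p=1$. The factor $h_p$ is unchanged. The factor $h_{p'}$ becomes the mean of $h$ on a translated grid of mesh $1/p$, which is within $\lambda/p$ of $\int h$. So the covariance of $h_p$ and $h_{p'}$ is at most $\lambda/m$.

It follows that $\bar h=\frac1m\sum_ph_p$ has mean at most $2v$ and variance at most $(1+\lambda)/m$. By Chebyshev's inequality, $\operatorname{vol}\{\bar h>3v\}\le\eta^2/Z$. Define
$$E_p=\{h_p=1\}\cap\{\bar h\le3v\},\qquad f_p^*=f_p\mathbf 1_{E_p}.$$
Every point of $\mathbb T$ lies in at most $3vm$ of the sets $E_p$. Each $f_p^*$ is $\chi$-invariant, and
$$\|f_p-f_p^*\|^2\le5\eta^2+Z\cdot\eta^2/Z=6\eta^2.$$
Hence $\sigma(f_p^*)\le1/(4A)$ and $\|f_p^*\|\ge3/4$. The answer $0$ therefore violates Definition 3.1 for the input $f_p^*$. For the input $0$ it is the only valid answer.

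Suppose the algorithm makes at most $Q$ evaluations. Fix its random choices and run it on the input $0$. For all but $3vmQ$ of the primes $p$, none of the points it visits lies in $E_p$. For these primes the run on $f_p^*$ is identical. Averaging over the random choices and over $p$, the probability of a nonzero answer on $f_p^*$ is at most $1/3+3vQ$. It must be at least $2/3$, so $Q\ge1/(9v)$. ∎

*Proof of Theorem 3.2(2) and Theorem 3.3.* Take $A=2$, so that $\eta=1/20$. For the first kind, combine Proposition 3.7 with Theorem 2.7, and use $|\mathcal W|\le(2n)^n$. For the second kind, combine it with Theorem 2.8 and (2.2). Theorem 3.3 follows from Propositions 3.7 and 2.9 with $r=D_0=1$. ∎

## 4 Large coefficients of a $\chi$-invariant function

This section proves Proposition 3.4. We use the variables $y_1,\dots,y_n$ of Section 2.1. The vectors $\tilde\beta$ that we look for have entries in $[-N,N]$, where $N=2(D+n)$.

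Call a tuple of integers *sorted* if it is nonincreasing (first kind) or strictly decreasing (second kind). For a sorted $k$-tuple $S$, let $\psi_S$ be the symmetrization, respectively the antisymmetrization, of $y^S$ under $\mathfrak S_k$, scaled to norm $1$. We put $\psi_\emptyset=1$. For each $k$ these functions are orthonormal on $(S^1)^k$. As in Lemma 2.1, they satisfy $|\psi_S|^2\le k!$ for the first kind and $|\psi_S|^2\le e^k$ for the second.

We use the standard median of means estimator. If a complex random variable has second moment at most $s^2$, then $O(\tau^{-2}\log(2/p))$ independent copies determine its mean to within $\tau s$, with probability at least $1-p$. The estimator does not need to know $s$.

### 4.1 Finding one more exponent

**Algorithm 4.1. Extend**

INPUT: A black box for a function $g$ on $(S^1)^{k-1}\times S^1$, a list $\mathcal S$ of sorted $(k-1)$-tuples, and numbers $0<\nu\le1\le K'$.

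OUTPUT: At most $4/\nu$ sorted $k$-tuples.

1. Put $L=\lceil\log(2N+1)\rceil$, $B=\lceil1100(L+1)K'/\nu\rceil$ and $\xi_l=e^{2\pi i/2^l}$. Draw $w_1,\dots,w_B\in(S^1)^{k-1}$ and $y,v\in S^1$, independently and uniformly.
2. For each $S\in\mathcal S$ and each $\zeta$ with $\zeta^{4B^2}=1$, compute
$$Y_l=\frac1B\sum_{j=1}^Bg(w_j,\,yv^j\xi_l)\,\overline{\psi_S(w_j)}\,\zeta^{-j},\qquad0\le l\le L.$$
3. For each such pair $(S,\zeta)$, start from $a_0=0$ and choose $a_l\in\{a_{l-1},\,a_{l-1}+2^{l-1}\}$ to maximize $\operatorname{Re}(Y_l\overline{Y_0}\,\xi_l^{-a_l})$. If some $a\in[-N,N]$ is congruent to $a_L$ modulo $2^L$ and $(S,a)$ is sorted, record $(S,a)$ as a candidate.
4. Draw $O((K'/\nu)\log(|\mathcal S|B))$ fresh uniform points. Use them to estimate $\langle g,\psi_S\otimes y^a\rangle$ for every candidate by the median of means.
5. Return the $\lfloor4/\nu\rfloor$ distinct candidates whose estimates have the largest modulus, or all of them if there are fewer.

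**Lemma 4.2.** *Assume that $g\neq0$ and that $\int|g|^2|\psi_S|^2\le K'\|g\|^2$ for all $S\in\mathcal S$. Let $(S,a)$ be sorted, with $S\in\mathcal S$ and $|a|\le N$. Suppose that $\mu=\langle g,\psi_S\otimes y^a\rangle$ satisfies $|\mu|^2\ge\nu\|g\|^2$. Then Algorithm 4.1 returns $(S,a)$ with probability at least $1/2$.*

*Proof.* First substitute $v^a$ for $\zeta$. The points $(w_j,yv^j\xi_l)$, for $1\le j\le B$, are uniform and pairwise independent. So $(y\xi_l)^{-a}Y_l$ has mean $\mu$ and variance at most $K'\|g\|^2/B$. It differs from $\mu$ by more than $|\mu|/16$ with probability at most $256K'/(\nu B)$.

One of the roots of unity $\zeta$ is within $B^{-2}$ of $v^a$, and then $|\zeta^{-j}-v^{-aj}|\le1/B$ for $j\le B$. Since $\int|g\psi_S|\le\|g\|$, using this $\zeta$ changes $Y_l$ by an amount whose expected modulus is at most $\|g\|/B$. The change exceeds $|\mu|/16$ with probability at most $16/(B\sqrt\nu)\le16K'/(\nu B)$.

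By the choice of $B$, with probability at least $3/4$ this $\zeta$ satisfies
$$|Y_l-\mu(y\xi_l)^a|\le|\mu|/8\qquad\text{for }0\le l\le L.$$
Then $\operatorname{Re}(Y_l\overline{Y_0}\,\xi_l^{-a})>0$ for all $l$. The two choices for $a_l$ give opposite values of $\xi_l^{-a_l}$. By induction $a_l\equiv a\pmod{2^l}$, so $(S,a)$ is a candidate.

There are at most $4B^2|\mathcal S|$ candidates. With probability at least $3/4$, all the estimates of step 4 are accurate to within $\frac14\sqrt\nu\,\|g\|$. The estimate for $(S,a)$ then has modulus at least $\frac34\sqrt\nu\,\|g\|$. Any candidate with so large an estimate has a true coefficient of modulus at least $\frac12\sqrt\nu\,\|g\|$. By Bessel's inequality there are at most $4/\nu$ of these, so $(S,a)$ is returned. ∎

### 4.2 Algorithm

We apply Algorithm 4.1 to the slices $h_z=h(\cdot,z)$ obtained by fixing the last $n-k$ variables. A coefficient may be faintly visible on many slices or strongly visible on a few, so we try every scale.

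For $0\le k\le n$, put $K_k=e^k$, $K_k=k!$ or $K_k=9$, according to whether $K$ is $e^n$, $n!$ or $81$. In all three cases $K_{k-1}K_{n-k}\le K$.

**Algorithm 4.3. LargeCoefficients**

INPUT: $D$, $\tau$, $p$ and a black box for a $\chi$-invariant function $h$.

OUTPUT: A $\tau$-estimate of $h$, with probability at least $1-p$.

1. Put $\gamma=\tau^2/(n4^n)$, $T=\ln(2n/(p\tau^2))$ and $\mathcal S_0=\{\emptyset\}$.
2. For $k=1,\dots,n$, put $\gamma_k=\gamma/K_{n-k}$ and $J=\lceil\log(2/\gamma_k)\rceil$, and do the following.
   - For $j=1,\dots,J$, draw $m_j=\lceil8JT/(2^j\gamma_k)\rceil$ independent uniform points $z\in(S^1)^{n-k}$.
   - For each of them, run Extend on $h_z$ and $\mathcal S_{k-1}$, with $\nu=2^{-j}$ and $K'=K_{k-1}$.
   - Let $\mathcal S_k$ be the union of the outputs.
3. List the weights $\alpha$ of degree at most $D$ with $\tilde\beta\in\mathcal S_n$, where $\beta=\alpha$ for the first kind and $\beta=\alpha+\delta$ for the second.
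4. Estimate their coefficients by the median of means, from $O(2^nK\tau^{-2}\log(2|\mathcal S_n|/p))$ fresh points. Set all the other $c_\alpha$ to $0$.

*Proof of Proposition 3.4.* If $\|h\|=0$, the output is almost surely zero. Otherwise call $\alpha$ *large* if $|\langle h,\varphi_\alpha\rangle|>\tau\|h\|$. There are at most $\tau^{-2}$ large weights. Fix one of degree at most $D$, fix $k$, and write $\tilde\beta=(S,a,S')$ with $a$ in position $k$. We show that if $S\in\mathcal S_{k-1}$, then $(S,a)\in\mathcal S_k$ with probability at least $1-e^{-T}$.

The subgroup $H=\mathfrak S_{k-1}\times\mathfrak S_{n-k}$ has index at most $2^n\,n\binom{n-1}{k-1}\le n4^n$ in $\mathcal W$. By $\chi$-invariance,
$$|\langle h,\varphi_\alpha\rangle|^2=|\mathcal W\beta|\,|\langle h,x^\beta\rangle|^2,\qquad|\langle h,\psi_S\otimes y^a\otimes\psi_{S'}\rangle|^2=|H\beta|\,|\langle h,x^\beta\rangle|^2.$$
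Put $\mu(z)=\langle h_z,\psi_S\otimes y^a\rangle$. Since $|\mathcal W\beta|\le[\mathcal W:H]\,|H\beta|$, we obtain
$$\Big|\int\mu(z)\,\overline{\psi_{S'}(z)}\,dz\Big|^2\ge\gamma\|h\|^2.\tag{4.1}$$

Let $\nu(z)=|\mu(z)|^2/\|h_z\|^2\in[0,1]$, with $\nu(z)=0$ if $\|h_z\|=0$. We claim that
$$\int\nu(z)\,dz\ge\gamma_k,\qquad\int|h_z|^2|\psi_{S''}|^2\le K_{k-1}\|h_z\|^2\quad\text{for all }S''\in\mathcal S_{k-1}.\tag{4.2}$$
In the first two cases the second inequality is the pointwise bound on $\psi_{S''}$. Moreover, the left side of (4.1) is at most
$$K_{n-k}\Big(\int\sqrt{\nu(z)}\,\|h_z\|\,dz\Big)^2\le K_{n-k}\,\|h\|^2\int\nu(z)\,dz.$$
If $h$ is level, then $\sup|h|^2$ is at most both $9\|h_z\|^2$ and $9\|h\|^2$. The first of these bounds gives the second inequality of (4.2). By the other, the left side of (4.1) is at most $\int|\mu|^2\le9\|h\|^2\int\nu$. This proves (4.2).

We have $2^{-J}\le\gamma_k/2$ and
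$$\nu\le2^{-J}+\sum_{j=1}^J2^{1-j}\,\mathbf 1_{\{\nu>2^{-j}\}}.$$
So for some $j$, the set $\{\nu>2^{-j}\}$ has volume at least $2^j\gamma_k/(4J)$. By Lemma 4.2, each of the $m_j$ independent trials at this scale returns $(S,a)$ with probability at least $2^j\gamma_k/(8J)$. They all fail with probability at most $e^{-T}$, as claimed.

By a union bound over $k$ and $\alpha$, step 3 lists every large weight of degree at most $D$ with probability at least $1-p/2$. In all three cases $\int|h|^2|\varphi_\alpha|^2\le2^nK\|h\|^2$, by Lemma 2.1 or because $h$ is level. So with probability at least $1-p/2$, all the estimates of step 4 are accurate to within $\tau\|h\|$. The weights not listed are not large, and $0$ is a valid estimate for them.

It remains to count. Since $2^j\gamma_k\le4$, we have $m_j\le12JT/(2^j\gamma_k)$, and hence $|\mathcal S_k|\le48J^2T/\gamma_k$. We use these bounds in place of the actual list sizes when drawing points, so that the points do not depend on $h$. One call of Extend at scale $j$ makes
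$$O\big(2^jK_{k-1}\,(L^2+\log(|\mathcal S_{k-1}|B))\big)$$
evaluations. Step 2 therefore makes $O(nJ^2TK/\gamma)$ evaluations, times this logarithmic factor. This is within the stated bound, and so is step 4. All lists and sums have size polynomial in that bound, and each $\psi_S$ or $\varphi_\alpha$ is evaluated in $C^n\log D$ operations. The running time is thus polynomial in it. ∎

## 5 Final Comments

With inexact values, the question of Hubert and Singer has a different answer for each kind. The reason is visible in the proofs. A determinant vanishes when two of its variables meet, and Hadamard's inequality keeps it within a factor $2^{O(n)}$ of its $L^2$ norm. A sum of $r$ permanents can gather almost all its variables in arcs of length about $1/\log r$, and an algorithm has to find them there.

Several gaps remain. For the second kind, we place the base of the exponential between $\pi/2$ and $4e$ without determining it. For the first kind and $n\le r<16^n$, our two bases differ by a factor of order $\log\ell$. For $r<n$, Algorithm 3.6 still works, with $\log n$ in place of $\ell$, but we have no matching lower bound. The obstacle is the factor $2d$ in Theorem 2.2, which comes from bounding an eigenvalue by a trace.

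Our lower bounds use degrees with $O(n\log n+\log r)$ binary digits. We do not know the optimal number of evaluations when the degree is only polynomial in the rank. Finally, the running time of Algorithm 3.6 is polynomial in its number of evaluations. Making it nearly linear would require a way of hashing frequencies that respects the action of the Weyl group.
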